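# State Estimation for Linear Systems with Quadratic Outputs: The Minimal Immersion Is Optimal Away from Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant system with quadratic outputs can be immersed in a state-affine system and observed by a Kalman-type filter. The filter ignores the algebraic relations among the extended states, so it might need more excitation than the plant does. We first give an exact persistence of excitation test for the immersed system, valid for any spectrum, several outputs and bounded measurable inputs. We then show that the filter attains every convergence rate attainable by a global estimator that is uniform in the initial time and tolerates small measurement noise. This is proved in three cases: (a) the spectrum is nonresonant, as it is for almost every state matrix; (b) the outputs have no linear terms and the input has no spectral line in an explicit finite set; (c) there is one purely quadratic output, polynomial in time under zero input, and some trajectory is bounded. Examples show that the conclusion can fail otherwise. Finally, we characterize the inputs that serve all systems of order $n$ with real spectrum satisfying a structural condition.

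## 1. Introduction

An observer reconstructs the state of a plant from its input and output. When the output is nonlinear, some inputs fail to distinguish states (Hermann and Krener, 1977), so every design comes with a class of admissible inputs. It is then natural to ask whether that class is imposed by the plant or by the design.

The question arises in particular for immersion methods. These embed the plant in a larger state-affine system (Fliess and Kupka, 1983), to which a Kalman-type observer applies if the input is persistent (Bornard et al., 1989; Besançon, 2007). Range-based navigation is a standard application (Batista et al., 2011; Hamel and Samson, 2017).

Here the dynamics are linear and the outputs are quadratic. Theodosis et al. (2021) treated one purely quadratic output that is polynomial in time under zero input. For smooth inputs, they gave sufficient persistence of excitation (PE) conditions for uniform observability of the immersed system. Berkane et al. (2023) constructed the minimal immersion for arbitrary dynamics and several outputs, and took its uniform observability as a hypothesis. Berkane (2026) showed that a pair with a constant state matrix of real spectrum is uniformly observable exactly when its output matrix is PE on each eigenspace. Under regularity assumptions, he also obtained a converse to the reduction of Theodosis et al. and an exact condition for lifted integrator chains.

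These conditions concern the immersed system, in which the added states are treated as independent unknowns. They leave open whether another estimator could succeed when they fail. We prove three results.

1. **An exact test** (Theorem 1). For any spectrum and any bounded measurable input, the immersed system is uniformly observable if and only if one filtered signal for each real part of the spectrum is PE. Convergence at rate $\alpha$ requires the test only for real parts $\ge-\alpha$.
2. **Optimality** (Theorem 2, the main result). In cases (a)–(c) of the abstract, the test is necessary for *every* global, time-uniform, noise-tolerant estimator. No larger immersion or nonlinear design of this kind admits more inputs or faster rates. Case (c) is the whole class of Theodosis et al., for inputs that admit a bounded trajectory.
3. **The sharp order of excitation** (Theorem 3). An input serves all systems of order $n$ with real spectrum that satisfy a structural condition if and only if a filtered version of $(\dot u,\dots,u^{(n)})$ is PE. The input test of Theodosis et al. can involve $(u,\dots,u^{(2n-2)})$.

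Several tools are borrowed. Limiting systems are due to Artstein (1982). The isolation of a dominant mode extends the real-spectrum arguments of Hamel and Samson (2017) and Berkane (2026). The filter in Section 5 is of the type used in adaptive observers (Zhang, 2002). The step from indistinguishable trajectories to the nonexistence of robust observers follows Sontag and Wang (1997). Spectral lines are used as in Boyd and Sastry (1986). Theorem 3 is analogous to the converse of Willems' lemma by Shakouri et al. (2025).

## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. The operator $\partial=d/dt$ is taken in the sense of distributions where needed. Transposes involve no conjugation. Constants $K$ may change from line to line but never depend on the initial time.

An exponential polynomial is a finite linear combination of terms $t^ke^{\lambda t}$. We often use the following fact: if it is bounded on $\mathbb R$, then only terms with $k=0$ and $\operatorname{Re}\lambda=0$ occur.

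### 2.2 Persistence of excitation and limit inputs

A bounded matrix function $\phi$ is *PE* if there are $\delta,\mu>0$ such that $\int_t^{t+\delta}\phi^\top\phi\,ds\ge\mu I$ for all $t\ge0$. A linear time-varying system is *uniformly observable* if its observability Gramian on $[t,t+\delta]$ satisfies such a bound.

**Lemma 1.** *A bounded Lipschitz function $\phi$ fails to be PE if and only if there are $c\ne0$ and $t_k\to\infty$ such that $\phi(t_k+\cdot)c\to0$ uniformly on compact sets.*

*Proof.* If $\phi$ is not PE, choose $s_k\ge0$ and unit vectors $c_k$ with $\|\phi c_k\|^2_{[s_k,s_k+2k]}\le1/k$. Put $t_k=s_k+k$ and pass to a subsequence with $c_k\to c$. Then $\phi(t_k+\cdot)c\to0$ locally in $L^2$, and hence locally uniformly by the Lipschitz bound. The converse is immediate. ∎

Throughout, the input $u$ is measurable and essentially bounded, and is extended by zero to $t<0$. Let $\mathcal H_T$ be the weak-\* closure in $L^\infty(\mathbb R)$ of $\{u(t+\cdot):t\ge T\}$. It is compact and metrizable. The set $\Omega(u)=\bigcap_T\mathcal H_T$ of *limit inputs* consists of the limits of $u(t_k+\cdot)$ with $t_k\to\infty$.

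Systems (1) and (5) below are solved by integrals that are linear in the input. Their solutions therefore converge uniformly on compact intervals when the inputs converge weak-\* and the initial states converge.

We say that $u$ has *no spectral line at* $\omega$ if
$$\lim_{\tau\to\infty}\ \sup_{t\ge0}\Big|\frac1\tau\int_t^{t+\tau}e^{-\mathrm i\omega s}u(s)\,ds\Big|=0 .$$
Limit inputs inherit this property, with the supremum over $t\in\mathbb R$.

## 3. Problem formulation

Consider
$$\dot x=Ax+Bu,\qquad y_j=h_j(x)=\tfrac12x^\top Q_jx+d_j^\top x,\quad j=1,\dots,q,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and symmetric matrices $Q_j$, not all zero. Let $D$ have rows $d_j^\top$. Let $J(x)$ be the Jacobian of $h$, with rows $x^\top Q_j+d_j^\top$. Then
$$h(\xi+\eta/2)-h(\xi-\eta/2)=J(\xi)\eta.\tag{2}$$

A *level* is the real part of an eigenvalue of $A$. For a level $\sigma$, let $\mathcal V_\sigma$ consist of the real vectors in the span of the eigenvectors whose eigenvalues have real part $\sigma$. Choose a basis matrix $V_\sigma$ of this space such that
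$$AV_\sigma=V_\sigma(\sigma I+\Lambda_\sigma),\qquad \Lambda_\sigma^\top=-\Lambda_\sigma .$$
A *modal motion of level $\sigma$* is a solution of $\dot\eta=A\eta$ in $\mathcal V_\sigma$. It has the form $\sum_{\operatorname{Re}\lambda=\sigma}e^{\lambda t}v_\lambda$ with $Av_\lambda=\lambda v_\lambda$. If it is nonzero, $e^{-\sigma t}|\eta(t)|$ stays between two positive constants on $\mathbb R$.

Let $\mathbb G_k$ be the set of sums of at most $k$ imaginary parts of eigenvalues of $A$, with repetitions allowed. It is finite and symmetric. Put $\mathbb G=\mathbb G_{2n+3}$. For real spectrum, $\mathbb G=\{0\}$.

The Kalman observer will be compared with the following broad class.

**Definition 1.** Let $\alpha\ge0$. An *estimator of rate $\alpha$* for the input $u$ is a family of maps that assign, for all $0\le t_0\le t$, a vector $\hat x(t)$ to the record of $y+\nu$ on $[t_0,t]$, with the following property. For each $R>0$ there are functions $\beta_R,\gamma_R$ such that
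$$|\hat x(t)-x(t)|\le\beta_R(t-t_0)+\gamma_R\Big(\sup_{[t_0,t]}|\nu|\Big)$$
for all $t\ge t_0\ge0$, all solutions with $|x(t_0)|\le R$ and all continuous noises $\nu$. Here $e^{\alpha s}\beta_R(s)\to0$ as $s\to\infty$, and $\gamma_R(r)\to\gamma_R(0)=0$ as $r\to0$.

The maps may be nonlinear or discontinuous. They may use unlimited memory and the whole future of $u$. Rate $0$ asks only for uniform asymptotic convergence.

## 4. State augmentation

We recall the immersion of Theodosis et al. (2021) and Berkane et al. (2023). Put $\mathcal L(Q)=A^\top Q+QA$. Let $P_1,\dots,P_m$ be a basis of the span of all the matrices $\mathcal L^k(Q_j)$. Define $S$ and $H$ by
$$\mathcal L(P_a)=\sum_bS_{ab}P_b,\qquad Q_j=\sum_aH_{ja}P_a .$$
The rows of $HS^k$ are the coordinates of the $\mathcal L^k(Q_j)$, so $(S,H)$ is observable.

Set $z_a=\frac12x^\top P_ax$ and $Z=(z,x)$, and let $U(u)$ have rows $u^\top B^\top P_a$. Then
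$$\dot Z=\mathcal A(u)Z+\mathcal Bu,\quad y=\mathcal CZ,\qquad \mathcal A(u)=\begin{bmatrix}S&U(u)\\0&A\end{bmatrix},\ \ \mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\ \ \mathcal C=\begin{bmatrix}H&D\end{bmatrix}.\tag{3}$$
For $\alpha\ge0$, the Kalman-type observer started at $t_0$ is
$$\begin{aligned}\dot{\hat Z}&=\mathcal A(u)\hat Z+\mathcal Bu+M\mathcal C^\top(y+\nu-\mathcal C\hat Z),\\ \dot M&=\mathcal A(u)M+M\mathcal A(u)^\top-M\mathcal C^\top\mathcal CM+I+2\alpha M,\qquad M(t_0)=I.\end{aligned}\tag{4}$$

We call a level *resonant* if it is the real part of an eigenvalue of $S$. Each eigenvalue of $S$ is a sum of two eigenvalues of $A$. Hence no level is resonant if $\sigma_1+\sigma_2\ne\sigma_3$ for all levels $\sigma_1,\sigma_2,\sigma_3$. This condition is open, and it holds for $A+\epsilon I$ for all but finitely many $\epsilon$. By Fubini's theorem it holds for almost every $A$.

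For an input $w$, the homogeneous part of (3) is
$$\dot\zeta=S\zeta+U(w)\eta,\qquad\dot\eta=A\eta,\qquad\tilde y=H\zeta+D\eta.\tag{5}$$
Observability of $(S,H)$ and variation of constants give, uniformly in $w\in\mathcal H_0$,
$$|\zeta(t)|\le K\big(|\eta(t)|+\|\tilde y\|_{[t,t+1]}\big).\tag{6}$$

Let $\xi$ be any solution of $\dot\xi=A\xi+Bw$. The vector with entries $\xi^\top P_a\eta$ solves the first equation of (5). Thus, for a given $\eta$, the possible outputs of (5) are exactly
$$\tilde y\in J(\xi)\eta+\mathcal E,\qquad \mathcal E:=\{t\mapsto He^{St}\zeta_0:\zeta_0\in\mathbb R^m\}.\tag{7}$$
Comparing (2) and (7) shows what the immersion may lose. The plant fails to see $\eta$ when $J(\xi)\eta=0$ for some solution $\xi$. The immersed system already fails to see it when $J(\xi)\eta\in\mathcal E$.

## 5. Uniform observability analysis

Call an $A$-invariant subspace $X$ *excited* if there are $\delta,\mu>0$ such that
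$$\|\tilde y\|^2_{[t,t+\delta]}\ge\mu\big(|\zeta(t)|^2+|\eta(t)|^2\big)$$
for all $t\ge0$ and all solutions of (5) with $w=u$ and $\eta\in X$. Uniform observability of (3) means that $\mathbb R^n$ is excited.

**Proposition 1.** *$X$ is not excited if and only if there are $w\in\Omega(u)$ and a nonzero modal motion $\eta$ in $X$ such that $J(\xi)\eta\in\mathcal E$ for one, and hence every, solution of $\dot\xi=A\xi+Bw$ on $\mathbb R$.*

*Proof.* Suppose that such $w=\lim u(t_k+\cdot)$ and $\eta$ exist. By (7), system (5) with input $w$ has a nonzero solution with $\tilde y=0$. Use its value at time $0$ as the initial state at time $t_k$ for the input $u$. Then $\|\tilde y\|_{[t_k,t_k+\delta]}\to0$ for every $\delta$, so $X$ is not excited.

Conversely, suppose that $X$ is not excited. There are times $t_k\ge0$ and solutions with $\eta\in X$, of unit norm at $t_k$, such that $\|\tilde y\|^2_{[t_k,t_k+k]}\le1/k$. Passing to the limit gives $w_0\in\mathcal H_0$ and a nonzero solution with $\eta\in X$ and $\tilde y=0$ on $[0,\infty)$. By (6), $|\zeta(t)|\le K|\eta(t)|$ for $t\ge0$. In particular $\eta\ne0$.

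Write $\eta=\sum_\lambda\pi_\lambda(t)e^{\lambda t}$ with vector polynomials $\pi_\lambda$. Let $\sigma$ be the largest real part that occurs, and let $r$ be the largest degree among the terms with that real part. Since $\dot\pi_\lambda=(A-\lambda I)\pi_\lambda$, leading coefficients are eigenvectors. Therefore
$$\eta(t)=t^r\big(\eta^*(t)+o(e^{\sigma t})\big),\qquad t\to\infty,$$
where $\eta^*$ is a nonzero modal motion of level $\sigma$. Every limit point of $\eta(t)/|\eta(t)|$ thus lies in $X\cap\mathcal V_\sigma$.

Choose $s_k\to\infty$ such that $(\zeta,\eta)(s_k)/|\eta(s_k)|$ and $w_0(s_k+\cdot)$ converge. Since $w_0(s_k+\cdot)\in\mathcal H_{s_k}$, the limit input belongs to $\Omega(u)$. The limit solution has zero output on $\mathbb R$, and its $\eta$-component is a nonzero modal motion in $X$. Now apply (7). ∎

Levels can therefore be tested one at a time. For a level $\sigma$, choose $L$ such that $F=S-LH-\sigma I$ is Hurwitz, and define
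$$\dot\Psi=F\Psi-\Psi\Lambda_\sigma+(U(u)-LD)V_\sigma,\quad\Psi(0)=0,\qquad\phi_\sigma(t)=\big(H\Psi(t)+DV_\sigma\big)e^{\Lambda_\sigma t}.\tag{8}$$
The signals $\Psi$ and $\phi_\sigma$ are bounded, and they use no derivative of $u$. For almost every $A$, each $\phi_\sigma$ has only one or two columns.

**Proposition 2.** *$\mathcal V_\sigma$ is excited if and only if $\phi_\sigma$ is PE.*

*Proof.* Fix $t_0\ge0$. Write a solution of (5) with $w=u$ and $\eta\in\mathcal V_\sigma$ as $\eta=e^{\sigma(t-t_0)}V_\sigma e^{\Lambda_\sigma t}c$. Then $|\eta(t_0)|$ is comparable to $|c|$. Put
$$\rho=e^{-\sigma(t-t_0)}\zeta-\Psi e^{\Lambda_\sigma t}c,\qquad\bar y=e^{-\sigma(t-t_0)}\tilde y .$$
Differentiation gives
$$\dot\rho=F\rho+L\bar y,\qquad\bar y=H\rho+\phi_\sigma c.\tag{9}$$

Suppose that $\mathcal V_\sigma$ is excited with window $\delta$. Choose $\zeta(t_0)$ so that $\rho(t_0)=0$. Then $\dot\rho=(F+LH)\rho+L\phi_\sigma c$, and so
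$$|c|\le K\|\tilde y\|_{[t_0,t_0+\delta]}\le K\|\phi_\sigma c\|_{[t_0,t_0+\delta]}.$$
Hence $\phi_\sigma$ is PE.

Conversely, let $\phi_\sigma$ be PE with constants $\delta,\mu$. For $T\ge1$, (9) gives
$$\sqrt\mu\,|c|\le\|\phi_\sigma c\|_{[t_0+T,t_0+T+\delta]}\le K_T\|\tilde y\|_{[t_0,t_0+T+\delta]}+Ke^{-bT}|\rho(t_0)|,$$
where $K$ and $b>0$ do not depend on $T$. By (6), $|\rho(t_0)|\le K(|c|+\|\tilde y\|_{[t_0,t_0+1]})$. For large $T$, the term in $|c|$ is absorbed by the left side. This bounds $|c|$ by the output, and (6) then bounds $|\zeta(t_0)|$. ∎

**Theorem 1.** *Let $u$ be bounded and measurable.*

*(i) System (3) is uniformly observable if and only if $\phi_\sigma$ is PE for every level $\sigma$.*

*(ii) If $\phi_\sigma$ is PE for every level $\sigma\ge-\alpha$, then there are $\alpha'>\alpha$ and $K$ such that (4) satisfies, for all $t\ge t_0\ge0$ and all initial states,*
$$|\hat Z(t)-Z(t)|\le Ke^{-\alpha'(t-t_0)}|\hat Z(t_0)-Z(t_0)|+K\sup_{[t_0,t]}|\nu|.\tag{10}$$

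*Proof.* By Propositions 1 and 2, a sum of spectral subspaces of $A$ corresponding to a set of levels is excited if and only if $\phi_\sigma$ is PE for each of those levels. Taking all levels gives (i). Under the hypothesis of (ii), the spectral subspace $X_+$ of the levels $\ge-\alpha$ is excited. The Appendix derives (10) from this. ∎

## 6. Optimality of the augmentation

We now show that, away from resonance, a defect of the immersed system is already a defect of the plant.

**Proposition 3.** *Suppose that $\mathcal V_\sigma$ is not excited and that one of the following holds:*

*(a) $\sigma$ is not resonant;*

*(b) $D=0$ and $u$ has no spectral line in $\mathbb G$;*

*(c) $q=1$, $D=0$, $\mathcal L^k(Q_1)=0$ for some $k$, and (1) has a solution that is bounded on $[0,\infty)$.*

*Then there are $w\in\Omega(u)$ and two solutions of $\dot x=Ax+Bw$ that have the same output on $\mathbb R$ and differ by a nonzero modal motion of level $\sigma$.*

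*Proof.* Take $w$ and $\eta$ from Proposition 1. By (2), it suffices to find a solution $\xi^*$ for the input $w$ with $J(\xi^*)\eta=0$.

*Cases (a) and (b).* Let $\xi$ be any solution for $w$. Let $\Theta(t)$ be the matrix with rows $\Theta_j=e^{-\sigma t}\eta(t)^\top Q_j$, and put $\vartheta(t)=e^{-\sigma t}D\eta(t)$. Both are trigonometric polynomials with frequencies in $\mathbb G_1$. The function
$$g:=e^{-\sigma t}J(\xi)\eta=\Theta\xi+\vartheta$$
lies in $e^{-\sigma t}\mathcal E$. It is therefore an exponential polynomial with exponents $\lambda_S-\sigma$, where $\lambda_S$ ranges over eigenvalues of $S$.

Consider the space $\mathcal F=\{t\mapsto\Theta(t)e^{At}b:b\in\mathbb R^n\}$. If $g=\Theta e^{At}b$ for some $b$, then $\xi^*=\xi-e^{At}b$ is the required solution. Suppose, for a contradiction, that $g\notin\mathcal F$.

Let $r=\dim\mathcal F\le n$, and let $\Theta e^{At}b_1,\dots,\Theta e^{At}b_r$ be a basis of $\mathcal F$. Together with $g$, these are $r+1$ independent functions. Hence there are components $j_0,\dots,j_r$ and times $s_0,\dots,s_r$ at which their matrix of values is nonsingular.

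For $T\in\mathbb R$, let $Y(T)$ be the $(r+1)\times n$ matrix with rows $\Theta_{j_a}(T+s_a)e^{As_a}$. Define
$$\Delta(T)=\det\Big[\,Y(T)b_1,\ \dots,\ Y(T)b_r,\ \big(g_{j_a}(T+s_a)\big)_{a=0}^r\Big].$$
Then $\Delta(0)\ne0$. Expansion along the last column gives
$$\Delta(T)=\sum_{a=0}^rc_a(T)\,g_{j_a}(T+s_a),\tag{11}$$
where the cofactors $c_a$ are trigonometric polynomials with frequencies in $\mathbb G_r$.

The entries of $Y(T)b$ are values of the function $\Theta(t)e^{At}(e^{-AT}b)\in\mathcal F$. Thus $\operatorname{rank}Y(T)\le r$ for every $T$. The determinant therefore vanishes if its last column is replaced by $Y(T)b$, for any $b$. In other words,
$$\sum_ac_a(T)\,\Theta_{j_a}(T+s_a)e^{As_a}=0.$$
Now substitute $g=\Theta\xi+\vartheta$ and
$$\xi(T+s)=e^{As}\xi(T)+\int_0^se^{A(s-\tau)}Bw(T+\tau)\,d\tau$$
into (11). The terms in $\xi(T)$ cancel, and we obtain
$$\Delta(T)=\sum_ac_a(T)\Big[\Theta_{j_a}(T+s_a)\int_0^{s_a}e^{A(s_a-\tau)}Bw(T+\tau)\,d\tau+\vartheta_{j_a}(T+s_a)\Big].\tag{12}$$

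By (12), $\Delta$ is bounded on $\mathbb R$, even if $\xi$ is not. By (11), $\Delta$ is a nonzero exponential polynomial whose exponents have the form $\lambda_S-\sigma+\mathrm i\omega$ with $\omega\in\mathbb G_r$. Boundedness forces $\operatorname{Re}\lambda_S=\sigma$ for some $\lambda_S$. This is the contradiction in case (a).

In case (b), boundedness shows that $\Delta$ is a nonzero trigonometric polynomial with frequencies in $\mathbb G_{r+2}$. So $e^{-\mathrm i\theta T}\Delta(T)$ has nonzero mean for some $\theta\in\mathbb G_{r+2}$. On the other hand, $\vartheta=0$, and (12) takes the form
$$\Delta(T)=\sum_{\omega\in\mathbb G_{r+1}}e^{\mathrm i\omega T}\int\psi_\omega(\tau)\,w(T+\tau)\,d\tau,$$
with bounded row vectors $\psi_\omega$ of compact support. Each $\theta-\omega$ belongs to $\mathbb G_{2r+3}\subset\mathbb G$, where $w$ has no spectral line. The mean of $e^{-\mathrm i\theta T}\Delta(T)$ is therefore zero, a contradiction.

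*Case (c).* Write $Q=Q_1$. A limit of translates of the bounded solution is a solution $\xi$ for $w$ that is bounded on $\mathbb R$. Since $S$ is nilpotent, $f=\eta^\top Q\xi\in\mathcal E$ is a polynomial, and $|f(t)|\le Ke^{\sigma t}$ on $\mathbb R$. Hence $f$ is constant. If $f=0$, take $\xi^*=\xi$.

Otherwise write $\eta=\sum e^{\lambda t}v_\lambda$ and fix $\lambda$ with $Qv_\lambda\ne0$. For every $\lambda'$ in the sum,
$$v_{\lambda'}^\top Q(A+\lambda'I)^k=v_{\lambda'}^\top\mathcal L^k(Q)=0.$$
So $v_{\lambda'}^\top Q$ vanishes on every generalized eigenspace of $A$ other than that of $-\lambda'$. In particular, the generalized eigenspace of $-\lambda$ contains a vector $b$ with $v_\lambda^\top Qb\ne0$.

Replace $b$ by $(A+\lambda I)^lb$, where $l$ is the largest integer for which this product remains nonzero. Then
$$\eta(t)^\top Qe^{At}b=v_\lambda^\top Qe^{(A+\lambda I)t}b=v_\lambda^\top Qb$$
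is a nonzero constant. Scale $b$ so that this constant equals $f$, and take $\xi^*=\xi-e^{At}\operatorname{Re}b$. ∎

**Theorem 2.** *Let $u$ be bounded and measurable, and let $\alpha\ge0$. Assume that no level $\sigma\ge-\alpha$ is resonant, or that (b) or (c) of Proposition 3 holds. Then the following are equivalent.*

1. *System (1) has an estimator of rate $\alpha$ for the input $u$.*
2. *The signal $\phi_\sigma$ is PE for every level $\sigma\ge-\alpha$.*
3. *The observer (4) satisfies (10) for some $\alpha'>\alpha$.*

*If no level at all is resonant, or if (b) or (c) holds, then (3) is uniformly observable if and only if every limit input distinguishes any two initial states of (1) on $[0,\infty)$.*

*Proof.* Theorem 1 gives 2 ⇒ 3. Starting (4) from $\hat Z(t_0)=0$ gives 3 ⇒ 1.

Assume 1, and suppose that 2 fails at a level $\sigma\ge-\alpha$. Propositions 2 and 3 give $w=\lim u(t_k+\cdot)$ and solutions $x^\pm$ with equal outputs. Their difference $\eta$ is a nonzero modal motion of level $\sigma$.

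Let $x_k^\pm$ solve (1) with $x_k^\pm(t_k)=x^\pm(0)$, and let $R=\max|x^\pm(0)|$. For fixed $T$, the difference $\nu_k=h(x_k^+)-h(x_k^-)$ tends to zero uniformly on $[t_k,t_k+T]$. The signal $h(x_k^+)$ is both an exact record of $x_k^+$ and a record of $x_k^-$ with noise $\nu_k$. Applying the estimator to it gives
$$|\eta(T)|=|x_k^+(t_k+T)-x_k^-(t_k+T)|\le2\beta_R(T)+\gamma_R(\sup|\nu_k|).$$
Letting $k\to\infty$ yields $|\eta(T)|\le2\beta_R(T)=o(e^{-\alpha T})$. But $e^{\alpha T}|\eta(T)|$ is bounded away from zero for $T\ge0$, since $\sigma\ge-\alpha$. This contradiction proves 1 ⇒ 2.

For the last assertion, suppose that (3) is not uniformly observable. Propositions 1 and 3 then produce two states that some limit input does not distinguish. Conversely, such a pair gives a nonzero solution of (5) with zero output on $[0,\infty)$. The first paragraph of the proof of Proposition 1 then excludes uniform observability. ∎

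With $\alpha=0$, the theorem says that, under its hypotheses, (4) converges globally and exponentially as soon as any estimator of Definition 1 converges at all. For real spectrum and purely quadratic outputs, hypothesis (b) asks only that the input have zero mean, uniformly in time.

## 7. Explicit excitation conditions

At a nonresonant level, the test can be read from the linearization along a single bounded trajectory. Such a trajectory always exists if $A$ has no imaginary eigenvalue.

**Corollary 1.** *Let $\bar x$ be a bounded solution of (1), and let $\sigma$ be a nonresonant level. Then $\phi_\sigma$ is PE if and only if $J(\bar x(t))V_\sigma e^{\Lambda_\sigma t}$ is PE.*

*Proof.* Apply Lemma 1, passing to subsequences along which $e^{\Lambda_\sigma t_k}$ converges. The second signal fails to be PE exactly when $J(\xi)\eta=0$ for some limit $(w,\xi)$ of translates of $(u,\bar x)$ and some nonzero modal motion $\eta$ of level $\sigma$. Every limit input occurs in such a limit.

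Since $e^{-\sigma t}J(\xi)\eta$ is bounded and $\sigma$ is not resonant, $J(\xi)\eta\in\mathcal E$ is equivalent to $J(\xi)\eta=0$. Now use Propositions 1 and 2. ∎

For sums of sinusoids, the existence of an estimator reduces to an eigenvector test.

**Corollary 2.** *Let $D=0$, and let $u=\sum_k\hat u_ke^{\mathrm i\theta_kt}$ be a real finite sum with $\theta_k\notin\mathbb G$ and $\theta_k-\theta_l\notin\mathbb G$ for $k\ne l$. An estimator of rate $\alpha$ exists if and only if no eigenvector $v$ of $A$, with eigenvalue of real part $\ge-\alpha$, satisfies*
$$v^\top Q_j(\mathrm i\theta_kI-A)^{-1}B\hat u_k=0\quad\text{for all }j,k.$$

*Proof.* Limit inputs differ from $u$ only by phase factors in the $\hat u_k$, and these do not affect the condition. Take $\xi=\sum_ke^{\mathrm i\theta_kt}(\mathrm i\theta_kI-A)^{-1}B\hat u_k$ and a modal motion $\eta=\sum e^{\lambda t}v_\lambda$.

The exponents $\lambda+\mathrm i\theta_k$ of $J(\xi)\eta$ are distinct, and none is an eigenvalue of $S$. So $J(\xi)\eta\in\mathcal E$ if and only if every $v_\lambda$ satisfies the displayed equations. Conversely, an eigenvector satisfying them gives the real motion $\operatorname{Re}(e^{\lambda t}v)$, which is nonzero after scaling $v$ if necessary. Apply Propositions 1 and 2 and Theorem 2 with hypothesis (b). ∎

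We next seek a condition on the input alone. It requires a structural assumption.

**Assumption 1.** No eigenvector $v\in\mathbb C^n$ of $A$ satisfies $v^\top Q_jA^kB=0$ for all $j$ and $k$.

When $D=0$, this is necessary for any input to distinguish all states. Indeed, if it fails, apply (2) to the solution $\xi$ with $\xi(0)=0$ and to $\eta=\operatorname{Re}(e^{\lambda t}v)$.

Let $(1+\partial)^{k+1}u_f=u$ with zero initial conditions. We call $u$ *rich of order $k$* if the row $(\dot u_f^\top,\dots,u_f^{(k)\top})$ is PE.

**Lemma 2.** *The input $u$ is not rich of order $k$ if and only if $N(\partial)w$ is constant for some $w\in\Omega(u)$ and some nonzero real polynomial row $N$ of degree less than $k$.*

*Proof.* We have $u_f=\kappa*u$, where $\kappa(t)=t^ke^{-t}/k!$ for $t\ge0$ and $\kappa(t)=0$ otherwise. The derivatives of $u_f$ up to order $k$ are bounded and Lipschitz. If translates of $u$ converge to $w$, the corresponding translates of these derivatives converge to those of $\kappa*w$.

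By Lemma 1, richness fails exactly when $\partial N(\partial)(\kappa*w)=0$ for some such $w$ and $N$. Convolution with $\kappa$ commutes with $\partial$ and is inverted by $(1+\partial)^{k+1}$. So this equation is equivalent to $\partial N(\partial)w=0$. ∎

If $u$ has $k+1$ bounded derivatives, the same argument shows that richness of order $k$ is simply PE of $(\dot u^\top,\dots,u^{(k)\top})$.

**Theorem 3.** *Let $u$ be bounded and measurable. Consider all systems (1) of order $n$, with $p$ inputs and real spectrum, that satisfy Assumption 1. The following are equivalent.*

1. *The input $u$ is rich of order $n$.*
2. *For each of these systems, (3) is uniformly observable.*
3. *Each of these systems has an estimator of rate $0$.*

*For $n\ge2$, statement 2 may be restricted to the systems with $A$ nilpotent, $q=1$ and $D=0$.*

*Proof.* *1 ⇒ 2.* If uniform observability fails, Proposition 1 gives $w\in\Omega(u)$ and an eigenvector $v$ such that each $v^\top Q_j\xi$ is an exponential polynomial with real exponents. Put
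$$a(s)=\det(sI-A),\qquad N_j(s)=v^\top Q_j\operatorname{adj}(sI-A)B.$$
Then $\deg N_j<n$, and some $N_j$ is nonzero by Assumption 1.

The function $g=a(\partial)(v^\top Q_j\xi)$ is an exponential polynomial with real exponents, and $g=N_j(\partial)w$. For every test function $\varphi$, the convolution $g*\varphi=(N_j(\partial)\varphi)*w$ is bounded on $\mathbb R$, hence constant. So $g$ is constant, and Lemma 2 contradicts 1.

*2 ⇒ 3.* This follows from Theorem 1.

*3 ⇒ 1.* Suppose that $N(\partial)w=c$ as in Lemma 2. For real $\lambda$, write $N(s)=\sum_{k=1}^n(s-\lambda)^{n-k}b_k$ with rows $b_k$, and consider
$$\dot x_k=\lambda x_k+x_{k+1}+b_ku\quad(k=1,\dots,n,\ x_{n+1}:=0),\qquad y=\tfrac12x_1^2-dx_1.$$
Then $(\partial-\lambda)^nx_1=N(\partial)u$. Up to scaling, the only eigenvector is $v=(1,0,\dots,0)^\top$. Assumption 1 holds because $N\ne0$.

Take $\lambda=1$ and $d=(-1)^nc$. The solution $\xi$ for $w$ that is bounded on $\mathbb R$ satisfies $(\partial-1)^n\xi_1=c$, so $\xi_1\equiv d$. Thus $J(\xi)e^tv=0$, and the level $1$ is not excited. It is not resonant, since the only eigenvalue of $S$ is $2$. By Theorem 2, no estimator of rate $0$ exists.

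For the last assertion, take $\lambda=d=0$. Then $J(\xi)v=\xi_1$ is a polynomial of degree at most $n$. The space $\mathcal E$ contains the squares of all polynomials of degree less than $n$, and hence all polynomials of degree at most $2n-2$. For $n\ge2$ it follows that $J(\xi)v\in\mathcal E$, so (3) is not uniformly observable. ∎

For the nilpotent systems just used, $m=2n-1$, and the input test of Theodosis et al. (2021) requires PE of $(u,\dots,u^{(2n-2)})$.

Hamel and Samson (2017) observed that a rotation can cancel ordinary persistent excitation. The next result shows that no order of richness overcomes this. Real spectrum is therefore essential in Theorem 3.

**Proposition 4.** *Let $A$ have a nonreal eigenvalue, and take $B=I$ and $y=\frac12|x|^2$. There is a smooth periodic input, rich of every order, under which two different solutions have the same output.*

*Proof.* Let $v_1+\mathrm iv_2$ be an eigenvector for $\sigma+\mathrm i\omega$ with $\omega>0$. Put $\eta=e^{\sigma t}(v_1\cos\omega t-v_2\sin\omega t)$. Complete $v_1,v_2$ to a basis of $\mathbb R^n$, and let $b_1,\dots,b_n$ be the dual basis. Define
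$$a_j(t)=\sum_{k\ge1}2^{-k}\cos\big((k(n+1)+j)\omega t\big),\qquad \xi=a_1(b_1\sin\omega t+b_2\cos\omega t)+\sum_{j\ge3}a_jb_j,$$
and let $u=\dot\xi-A\xi$. Since $\xi^\top\eta=0$, the solutions $\xi\pm\eta/2$ have the same output.

Each vector of the basis $b_2\pm\mathrm ib_1,b_3,\dots,b_n$ of $\mathbb C^n$ is, up to a nonzero factor, the Fourier coefficient of $\xi$ at infinitely many harmonics. If $N(\partial)u$ is constant, the polynomial row $N(s)(sI-A)$ annihilates each of these vectors at infinitely many values of $s$. Hence $N=0$. The limit inputs are translates of $u$, so Lemma 2 applies. ∎

## 8. Examples

**Single-range navigation.** Let $\dot x_1=x_2$, $\dot x_2=u$ and $y=\frac12|x_1|^2$ in any dimension. The only level is $0$, the modal motions are the constants $(v,0)$, and $\mathcal E$ consists of the polynomials of degree at most two. Thus $v^\top\xi_1\in\mathcal E$ exactly when $v^\top w$ is constant. By Proposition 1 and Lemma 2, the immersion is uniformly observable if and only if $u$ is rich of order one. For smooth inputs, lifted integrator chains are treated by Berkane (2026).

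If the velocity is bounded, then $u$ has no spectral line at $0$. Theorem 2 then shows that richness of order one is necessary for every estimator of Definition 1, whatever its structure.

**Loss at resonance.** Take the same system on a line, with $u\equiv1$. All three hypotheses of Proposition 3 fail, and the level $0$ is not excited. However, with $s=t-t_0$ and $x(t_0)=(a,b)$,
$$y=\tfrac12a^2+abs+\tfrac12(b^2+a)s^2+\tfrac12bs^3+\tfrac18s^4.$$
Let $T=t-t_0\ge1$ and $\bar\nu=\sup|\nu|$. A least-squares fit of a quartic on $[0,T]$ gives the coefficient of $s^k$ with error at most $K\bar\nu/T^k$. We read $b$ from the cubic coefficient and then $a$ from the quadratic one. This gives $x(t)$ with error at most $K(1+R)(\bar\nu+\bar\nu^2)$. Setting $\hat x=0$ for $T<1$, we obtain an estimator of every rate. So Theorem 2 is false without some hypothesis.

**Linear terms.** Let $\dot x_1=u=\cos t$, $\dot x_2=0$ and $y=\frac12x_1^2+x_2$. The input has no spectral line in $\mathbb G=\{0\}$. For $\eta=(0,1)$ we have $J(\xi)\eta=1\in\mathcal E$, so the level $0$ is not excited. Yet $x_1=c+\sin t$ gives
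$$y-\tfrac12\sin^2t=c\sin t+\big(\tfrac12c^2+x_2\big),$$
and a fit over one period yields an estimator of every rate. So the condition $D=0$ cannot be removed from (b).

## 9. Conclusion

Uniform observability of the minimal immersion is decided, for every spectrum and every bounded measurable input, by one PE test per level. The same test decides whether any global, time-uniform, noise-tolerant estimator exists, provided the relevant levels are nonresonant, or the outputs are purely quadratic and the input avoids finitely many frequencies. This also holds in the class of Theodosis et al. (2021) whenever a bounded trajectory exists.

Outside these cases the immersion can lose information, and we have not characterized the admissible inputs of the plant there. The proofs use compactness and do not give explicit constants in (10).

## Appendix A. Proof of estimate (10)

The link between detectability and bounded Riccati solutions is classical; see Tranninger et al. (2021). We give a direct argument for our setting.

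Put $\mathcal A_\alpha=\mathcal A(u)+\alpha I$. The Riccati equation in (4) has a positive definite solution on $[t_0,\infty)$, and $\Pi=M^{-1}$ satisfies
$$\dot\Pi=-\Pi\mathcal A_\alpha-\mathcal A_\alpha^\top\Pi+\mathcal C^\top\mathcal C-\Pi^2,\qquad\Pi(t_0)=I.$$

*Upper bound.* The trace $\tau$ of $\Pi$ satisfies $\dot\tau\le K\tau+K-\tau^2/(m+n)$. Hence $\Pi\le KI$.

*Lower bound.* Fix $t_1\ge t_0$ and any vector $\chi(t_1)$. Solve $\dot\chi=\mathcal A_\alpha\chi+\rho$ with $\rho=\Pi\chi$ backward on $[t_0,t_1]$. Then $\frac d{dt}(\chi^\top\Pi\chi)=|\rho|^2+|\mathcal C\chi|^2$, so
$$E:=\chi(t_1)^\top\Pi(t_1)\chi(t_1)=|\chi(t_0)|^2+\|\rho\|^2_{[t_0,t_1]}+\|\mathcal C\chi\|^2_{[t_0,t_1]}.$$
We show that $|\chi(t_1)|^2\le KE$. Let $\delta$ be an excitation window for $X_+$. If $t_1-t_0\le\delta$, Gronwall's inequality suffices.

Otherwise write $\chi=(\zeta,\eta_++\eta_-)$, where $\eta_+\in X_+$ and $\eta_-$ lies in the spectral subspace of the levels $<-\alpha$. On the latter subspace $A+\alpha I$ is Hurwitz, so $|\eta_-(t)|^2\le KE$ on $[t_0,t_1]$.

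Put $t_2=t_1-\delta$. Let $\chi^0$ solve $\dot\chi^0=\mathcal A_\alpha\chi^0$ with $\chi^0(t_2)=(\zeta,\eta_+)(t_2)$. Gronwall's inequality gives $|\chi-\chi^0|^2\le KE$ on $[t_2,t_1]$, and hence $\|\mathcal C\chi^0\|^2_{[t_2,t_1]}\le KE$.

The function $e^{-\alpha(t-t_2)}\chi^0$ solves (5) with $\eta\in X_+$. Since $X_+$ is excited, $|\chi^0(t_2)|^2\le KE$. It follows that $|\chi(t_1)|^2\le KE$. Thus $\Pi\ge cI$ for some $c>0$ independent of $t_0$.

*Convergence.* Let $\tilde Z=\hat Z-Z$ and $W=\tilde Z^\top\Pi\tilde Z$. Then
$$\dot W=-2\alpha W-|\Pi\tilde Z|^2-|\mathcal C\tilde Z|^2+2\nu^\top\mathcal C\tilde Z\le-(2\alpha+c)W+|\nu|^2.$$
Together with $cI\le\Pi\le KI$, this gives (10) with $\alpha'=\alpha+c/2$. ∎
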